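```latex
\documentclass[12pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lem}[satz]{Lemma}
\newtheorem{cor}[satz]{Corollary}
\newtheorem{bem}[satz]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{On the Generation of Capacities by Random Variables and Random Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1<p<\infty$ and $0<\alpha p\leq n$. We prove that the Bessel capacity $C_{\alpha,p}$ on $[0,1]^n$ is comparable to the hitting probability of some random compact set if and only if $p\geq 2$. For the capacity of the product of two Bessel kernels this holds if and only if $p=2$. In the remaining cases no measurable random set even has the null sets of the capacity as its polar sets. The same is true for $d$-dimensional Hausdorff measure, $0<d<n$, and for analytic capacity. For a class of capacities given by Orlicz functions we determine, up to constants, how well they can be approximated at resolution $2^{-N}$ by expected maxima of arbitrarily dependent random variables. For $C_{\alpha,p}$ with $p<2$ and $\alpha p<n$, the best constant is of order $N^{2-p}$.
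\end{abstract}

\section{Introduction and Notation}

Let $\xi_1,\dots,\xi_m$ be independent and distributed like an integrable random variable $\xi$. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} found the order of their weighted maxima.

\begin{satz}
Put $M_\xi(t)=\Ex(t\abs{\xi}-1)_+$. Then $\Ex\max_i\abs{a_i\xi_i}\sim\norm{a}_{M_\xi}$ for $a\in\R^m$.
\end{satz}

Here an Orlicz function is a convex $M:[0,\infty)\to[0,\infty)$ vanishing at $0$, and $\norm{\cdot}_M$ is the norm with unit ball $\{a:\sum_iM(\abs{a_i})\leq1\}$. Prochno and Riemer \cite{PR} showed that $\log-\gamma_{1,p}$ variables, which have tail $t^{-p}$ for $t\geq 1$, generate the $\ell_p$-norm in this sense, up to constants depending on $p>1$. They also treated a dependent family: products $\xi_i\eta_j$ of $q$-stable and $p$-stable variables generate $\ell_p(\ell_q)$ if $1<p<q<2$. See \cite{APP} for later work.

Once dependence is admitted, one wants to know what can be generated at all. For any joint distribution and any set $A$ of indices,
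\begin{equation}\label{layer}
\Ex\max_{i\in A}\abs{\xi_i}=\int_0^\infty\Pv\big(\{i:\abs{\xi_i}>t\}\cap A\neq\emptyset\big)\,dt .
\end{equation}
So we have to ask which set functions are comparable to hitting probabilities. We answer this for the capacities of Sobolev spaces.

A \emph{random set} $\Gamma$ in a compact metric space $X$ is a product measurable subset of $\Omega\times X$, where $\Omega$ is a complete probability space. It need not be closed. A compact set $K$ is \emph{polar} for $\Gamma$ if $\Pv(\Gamma\cap K\neq\emptyset)=0$. Polar sets and null sets will always be compact. A random compact set $\Gamma$ \emph{generates} a set function $C$ if $\Pv(\Gamma\cap K\neq\emptyset)\sim C(K)$ for all compact $K\subset X$.

From now on $1<p<\infty$, $q=p/(p-1)$ and $0<\alpha p\leq n$. With $G_\alpha$ the Bessel kernel on $\R^n$, the Bessel capacity of a compact $K\subset[0,1]^n$ is
$$C_{\alpha,p}(K)=\inf\{\norm{f}_p^p:\ f\geq0,\ G_\alpha*f\geq1\text{ on }K\}.$$
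The kernel $G_\alpha(x)G_\alpha(y)$ defines in the same way a capacity $C^\otimes_{\alpha,p}$ on $[0,1]^n\times[0,1]^n$. It belongs to the Sobolev space of dominating mixed smoothness. For potential theory with product kernels see \cite{AMPS,PaP}.

Several positive results are classical. Fractal percolation generates $C_{\alpha,2}$, by the work of Lyons \cite{Ly} and Peres \cite{Pe}. Hitting probabilities of several independent Markov processes are governed by product kernels, by Fitzsimmons and Salisbury \cite{FS}. The null sets of $C_{2,p}$ are the removable sets for $\Delta u=u^q$ \cite{BP}, and for $q\leq2$ Dynkin \cite{Dy} identified them with the sets avoided by a super-Brownian motion. That process does not exist for $q>2$, which leaves the possibility of some other model. Similarly, Vitushkin conjectured that the removable sets for bounded analytic functions are the polar sets of a random line. This is false \cite{Ma,JM}, which leaves the possibility of some other random set.

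We exclude both possibilities. In the third section we show that $C_{\alpha,p}$ is generated by a random set exactly for $p\geq2$. For $p<2$ its null sets are not the polar sets of any random set, and neither are those of analytic capacity or of $\mathcal H^d$, $0<d<n$. All this comes from a sharp estimate for capacities given by Orlicz functions, which is prepared in the second section. In the fourth section we show that $C_{\alpha,p}^\otimes$ is generated only for $p=2$. The obstruction for $p>2$ comes from products $\xi_i\eta_j$ whose factors have equal tail exponents, the case left out in \cite{PR}. We have not found these negative results in the literature. Earlier ideas are credited where they are used.

We call an Orlicz function $M$ \emph{admissible} if $M(1)=1$ and $M(t)/t^{1+\eps}$ is nondecreasing for some $\eps\in(0,1]$. We write $\varphi(t)=M(t)/t$, so that $\varphi(\lambda t)\leq\lambda^\eps\varphi(t)$ for $\lambda\leq1$. For $x\geq1$ let $g(x)\in(0,1]$ solve $\varphi(g(x))=1/x$. Then
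\begin{equation}\label{doubling}
\lambda^{-1/\eps}g(x)\leq g(\lambda x)\leq g(x)\qquad(\lambda\geq1).
\end{equation}
Measures are positive and finite, $\abs{\nu}$ is the total mass, and balls are open. For $0\leq d<n$ put
$$\En^d_M(\nu)=\int\!\!\int_0^1\varphi\Big(\frac{\nu(B(x,r))}{r^d}\Big)\frac{dr}{r}\,d\nu(x),$$
and let $C^d_M(K)$ be the supremum of $\abs{\nu}$ over the measures on $K$ with $\En_M^d(\nu)\leq\abs{\nu}$. By scaling, a measure on $K$ with $\En_M^d(\nu)\leq A\abs{\nu}$, $A\geq1$, gives
\begin{equation}\label{scaling}
C_M^d(K)\geq A^{-1/\eps}\abs{\nu}.
\end{equation}

We use three facts from \cite[Sections 2.5, 4.5 and 7.1]{AH}. First, $C_{\alpha,p}(K)^{1/p}$ is the supremum of $\abs{\nu}/\norm{G_\alpha*\nu}_q$ over the measures on $K$, and likewise for the product kernel. Second, Wolff's inequality states that
\begin{equation}\label{wolff}
\norm{G_\alpha*\nu}_q^q\sim\En_M^{d}(\nu)\qquad\text{for }M(t)=t^q,\quad d=n-\alpha p .
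\end{equation}
Hence $C_{\alpha,p}\sim C^d_M$ for this $M$ and $d$. Third, for $f\geq0$,
\begin{equation}\label{mazya}
\int_0^\infty C_{\alpha,p}(\{G_\alpha*f>t\})\,dt^p\lesssim\norm{f}_p^p .
\end{equation}
The constants in $\sim$ and $\lesssim$ depend at most on $n,d,\eps,\alpha,p$.

\section{Estimates for $\Pv(\Gamma\cap F\neq\emptyset)$ on trees}

Let $X=\prod_{j\geq1}\{1,\dots,B_j\}$. Let $\D_j$ be the set of cylinders of level $j$, with $\D_0=\{X\}$, and let $Q_j(x)\in\D_j$ contain $x$. We fix positive numbers $h_j$ with
\begin{equation}\label{tree}
h_0=1,\qquad 8\leq h_{j-1}/h_j\leq B_j/8 .
\end{equation}
For a measure $\mu$ on $X$ and an admissible $M$ put
$$\theta_j^\mu(x)=\frac{\mu(Q_j(x))}{h_j},\qquad \En_M(\mu)=\int\sum_{j\geq0}\varphi(\theta^\mu_j)\,d\mu .$$
For closed $F\subset X$ let $\cp_M(F)$ be the supremum of $\abs{\mu}$ over the measures on $F$ with $\En_M(\mu)\leq\abs{\mu}$. The analogue of (\ref{scaling}) holds, and $\cp_M(Q)\leq h_j$ for $Q\in\D_j$. Let $F^j$ be the union of the cylinders in $\D_j$ that meet $F$, and let $\Sigma_j(F)$ be $h_j$ times their number.

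\begin{bem}\label{NW}
If $J$ is a set of $a\geq 1$ levels, then
$$\cp_M(F)\leq 2^{1+1/\eps}\,\frac{g(a)}{a}\sum_{j\in J}\Sigma_j(F).$$
\end{bem}

\begin{proof}
Let $\mu$ be a measure on $F$ with $\En_M(\mu)\leq\abs{\mu}$, and let $u=2^{1/\eps}g(a)$. Since $\varphi(u)\geq2/a$, we have $\sum_{j\in J}\mu(\theta_j^\mu>u)\leq a\abs{\mu}/2$. Therefore $a\abs{\mu}/2\leq\sum_{j\in J}\mu(\theta_j^\mu\leq u)\leq u\sum_{j\in J}\Sigma_j(F)$.
\end{proof}

We first construct a random set from independent copies of one random variable. Given $M$, put
$$\chi(t)=\sup_{t\leq u\leq1}\frac{t\varphi(u)}{u}\quad(0<t\leq1),\qquad\chi(t)=1\quad(t\geq1),\qquad\chi(0)=0.$$
Then $\varphi\leq\chi$ on $[0,1]$, and $\chi(t)/t$ is nonincreasing. Moreover $\chi(\lambda t)\leq\lambda^\eps\chi(t)$ for $\lambda,t\leq1$. Indeed, $\lambda t\varphi(u)/u$ is at most $\lambda\chi(t)$ if $u\geq t$, and at most $(\lambda t/u)^\eps(u/t)^\eps\varphi(t)$ if $\lambda t\leq u<t$. In particular $\chi$ is nondecreasing and $\chi(t)\leq t^\eps$ for all $t$.

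The least concave majorant of $\chi$ thus lies between $\chi$ and $2\chi$, and it equals $1$ on $[1,\infty)$. So it has the form $\Ex\min(1,t\eta)$ with a random variable $\eta\geq1$. Let $\xi$ have the law $x^{-1}\Pv(\eta\in dx)$ on $[1,\infty)$, with the remaining mass at $0$. Then $\Ex\xi=1$. For $M(t)=t^q$, $q<2$, this is a mixture of the $\log-\gamma_{1,q}$ law and atoms at $0$ and $1$. For $q=2$ it is $\xi=1$. Put
$$\Psi(t)=1-\Ex e^{-t\xi},\qquad \delta(t)=1-\frac{\Psi(t)}{t}=\Ex\int_0^1(1-e^{-vt\eta})\,dv .$$
The last integral lies between $\min(1,t\eta)/e$ and $\min(1,t\eta)$. Hence
\begin{equation}\label{delta}
\chi/e\leq\delta\leq2\chi .
\end{equation}

We define random variables $\Pi_Q$ and $Y_Q$ level by level. Let $Q\in\D_j$ have the parent $\hat Q$, with the convention $Y_{\hat X}=1$. Given the earlier levels, $\Pi_Q$ is Poisson with mean $h_jY_{\hat Q}$, and $h_jY_Q$ is a sum of $\Pi_Q$ independent copies of $\xi$. This is done independently for the different $Q\in\D_j$. Let
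$$\Gamma_M=\{x\in X:\ \Pi_{Q_j(x)}>0\text{ for all }j\}.$$
The hitting probabilities of $\Gamma_M$ satisfy a concave recursion. Pemantle and Peres \cite{PP} compared such recursions with $L^p$ capacities, and the next proof is a version of that comparison for Orlicz functions.

\begin{satz}\label{cascade}
For every closed $F\subset X$ and every measure $\mu$ on $F$,
$$\frac{\abs{\mu}}{2}-\int\sum_{j\geq0}\chi(\theta_j^\mu)\,d\mu\ \leq\ \Pv(\Gamma_M\cap F\neq\emptyset)\ \lesssim\ \cp_M(F).$$
\end{satz}

\begin{proof}
Fix $N$. For $Q\in\D_N$ let $c(Q)=h_N$ if $Q$ meets $F$, and $c(Q)=0$ otherwise. For $Q\in\D_j$, $j<N$, with children $Q'$, let
$$S(Q)=\sum_{Q'}c(Q'),\qquad c(Q)=h_j\Psi(S(Q)/h_j).$$
We have $\Ex(e^{-tY_Q}\mid Y_{\hat Q})=\exp(-h_j\Psi(t/h_j)Y_{\hat Q})$. By induction, $\exp(-c(Q)Y_{\hat Q})$ is the conditional probability that $\Pi_R=0$ for all $R\in\D_N$ meeting $F\cap Q$. Since $\Pi_Q>0$ implies $\Pi_{\hat Q}>0$, the number $c(X)$ decreases to a limit $c_\infty\leq1$ as $N\to\infty$. By compactness,
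$$\Pv(\Gamma_M\cap F\neq\emptyset)=1-e^{-c_\infty}\in[c_\infty/2,c_\infty].$$

\underline{Lower bound:} Let $r(Q)=(\mu(Q)-c(Q))_+$. On level $N$ we have $r(Q)\leq\mu(Q)\chi(\mu(Q)/h_N)$. As $\Psi$ is increasing and $1$-Lipschitz, on level $j<N$ we have
$$r(Q)\leq\mu(Q)\,\delta(\mu(Q)/h_j)+\sum_{Q'}r(Q').$$
Summing and using (\ref{delta}) gives $c(X)\geq\abs{\mu}-2\int\sum_j\chi(\theta^\mu_j)\,d\mu$.

\underline{Upper bound:} Let $\rho(X)=1$ and $\rho(Q')=\rho(Q)\big(1-\delta(S(Q)/h_j)\big)$. Then $\rho(Q)c(Q)=\sum_{Q'}\rho(Q')c(Q')$. So there is a measure $\nu_N$ on $F^N$ with $\nu_N(Q)=\rho(Q)c(Q)$ up to level $N$. For $Q\in\D_j$, $j<N$, we have $c(Q)/h_j\leq\min(1,S(Q)/h_j)$. With (\ref{delta}) and $\eps\delta\leq1-(1-\delta)^\eps$ this gives
$$\varphi\Big(\frac{\nu_N(Q)}{h_j}\Big)\leq\rho(Q)^\eps\chi\Big(\frac{S(Q)}{h_j}\Big)\leq\frac e\eps\big(\rho(Q)^\eps-\rho(Q')^\eps\big).$$
These bounds telescope. A weak limit point $\nu$ of $(\nu_N)$ lives on $F$, has mass $c_\infty$, and satisfies $\sum_j\varphi(\theta_j^\nu)\leq e/\eps$. By (\ref{scaling}), $c_\infty\lesssim\cp_M(F)$.
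\end{proof}

For the negative results we exchange the roles of the random set and the target. We construct a random target $\K$ of large capacity and a random target $\LL$ of small capacity which hits every fixed set almost as often as $\K$ does. Peres and Solomyak \cite{PS} estimated the Favard length of random Cantor sets by viewing their intersection with a fixed line as a percolation. The second target $\LL$ is what allows us to dispense with any knowledge of $\Gamma$. The first-hit argument below is adapted from \cite{BPP}.

\begin{satz}\label{pair}
Let $\tau_0=1$ and $\tau_{j-1}/2\leq\tau_j\leq\tau_{j-1}$. Let $I_1,I_2,\dots$ be finitely or infinitely many disjoint sets of positive levels, where $I_i$ has $b_i<\infty$ elements and $\tau_j=t_i$ for $j\in I_i$. Let $1\leq a_i\leq b_i$ be integers. There are random compact sets $\K,\LL\subset X$ such that
\begin{enumerate}
\item[(a)] $\K$ always carries a probability measure $\mu$ with $\theta_j^\mu\leq\tau_j$ for all $j$;
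\item[(b)] $\Ex\cp_M(\LL^N)\lesssim a_ig(a_i)/(b_it_i)$ for every admissible $M$, every $i$ and $N\geq\max I_i$;
\item[(c)] $\Pv(\K\cap F\neq\emptyset)\leq16\,\Pv(\LL\cap F\neq\emptyset)$ for every closed $F\subset X$.
\end{enumerate}
\end{satz}

\begin{proof}
Let $Z_0=1$, $m_j=\lceil1/(\tau_jh_jZ_{j-1})\rceil$ and $Z_j=m_jZ_{j-1}$. By induction and (\ref{tree}), the number being rounded lies in $[4,B_j/4]$. Hence
$$2\leq m_j\leq B_j/2,\qquad 1\leq\tau_jh_jZ_j\leq2 .$$
Every cylinder of level $j-1$ independently selects a uniformly distributed set of $m_j$ of its children. A cylinder survives if it and all its ancestors other than $X$ are selected. On level $j$ this has probability $P_j=Z_j/\#\D_j\leq P_{j-1}/2$. Let $\K$ be the set of points all of whose cylinders survive. Giving mass $1/Z_j$ to each survivor of level $j$ proves (a).

Choose independent uniformly distributed subsets $J_i\subset I_i$ with $a_i$ elements. Let $\beta_j=a_i/b_i$ for $j\in J_i$, and $\beta_j=1$ on all other levels. Then $\Ex\beta_j^{-1}\leq2$. Put $P'_j=\min_{k\leq j}\beta_kP_k$. Given the $J_i$, retain each cylinder of level $j\geq1$ independently with probability $P_j'/P'_{j-1}$. Let $\LL$ be the set of points all of whose cylinders are retained. For $j\in J_i$ the conditional mean of $\Sigma_j(\LL)$ is at most $\beta_jh_jZ_j\leq2a_i/(b_it_i)$. So Observation \ref{NW} gives (b).

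For (c), fix $N$ and order $\D_N$ lexicographically. Let $\mathcal F\subset\D_N$ consist of the cylinders meeting $F$. For $x\in\mathcal F$ let $E_x$ be the event that $x$ is the first survivor in $\mathcal F$ in the construction of $\K$. Put $\mu(x)=\Pv(E_x)$ and $\pi=\abs{\mu}$. Let $k(x,y)$ be the level of the smallest cylinder containing $x$ and $y$. We claim that for $x\leq y$ in $\mathcal F$
\begin{equation}\label{first}
\Pv(E_x,\ y\text{ survives})\geq\frac{\mu(x)P_N}{2P_{k(x,y)}}.
\end{equation}
This is clear for $x=y$. Otherwise let $R\in\D_{j-1}$ be that smallest cylinder, let $x',y'$ be its children containing $x,y$, and let $S$ be the set selected by $R$. The event $E_x$ does not depend on the selections made by $y'$ and its descendants. Condition on all selections except these and $S$. Then $E_x$ is either impossible or has the form $\{x'\in S,\ S\cap U=\emptyset\}$, where $U$ is a set of children preceding $x'$. Given this event, $y'\in S$ has probability at least $(m_j-1)/(B_j-1)\geq m_j/(2B_j)$. Independently, the path from $y'$ to $y$ is selected with probability $P_N/P_j$. This proves (\ref{first}).

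Summing (\ref{first}) over $x\leq y$ gives $\sum_{x\leq y}\mu(x)/P_{k(x,y)}\leq2$. With $e_j=\sum_{Q\in\D_j}\mu(Q)^2$ we obtain
$$\sum_{j=0}^N\frac{e_j}{P_j}\leq2\sum_{x,y}\frac{\mu(x)\mu(y)}{P_{k(x,y)}}\leq8\pi .$$
Let $W$ be the sum of $\mu(x)/P_N'$ over those $x\in\mathcal F$ that are retained, together with their ancestors, in the construction of $\LL$. Then $\Ex W=\pi$ and
$$\Ex W^2=\Ex\sum_{x,y}\frac{\mu(x)\mu(y)}{P'_{k(x,y)}}\leq\Ex\sum_{j=0}^N\frac{e_j}{\beta_jP_j}\leq16\pi .$$
Thus $\Pv(W>0)\geq\pi/16$. Letting $N\to\infty$ gives (c), by compactness.
\end{proof}

\begin{bem}\label{fubini}
Let $\K,\LL$ be random compact subsets of a compact metric space which satisfy (c), and let $\Gamma$ be any random set. If $\LL$ is almost surely polar for $\Gamma$, then so is $\K$.
\end{bem}

\begin{proof}
By Choquet's capacitability theorem, the probability that $\K$ hits a Borel set is the supremum of the probabilities for its compact subsets. So (c) holds for Borel sets $F$. Take $\Gamma$ independent of $\K$ and $\LL$. The events $\{\Gamma\cap\K\neq\emptyset\}$ and $\{\Gamma\cap\LL\neq\emptyset\}$ are measurable in the completed product space, by the projection theorem. For both theorems see \cite[Chapter III]{DM}. Fubini's theorem gives $\Pv(\Gamma\cap\K\neq\emptyset)\leq16\,\Pv(\Gamma\cap\LL\neq\emptyset)=0$.
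\end{proof}

\section{Generation of Orlicz and Bessel capacities}

We determine when an expected maximum fits between two capacities. For admissible $M_1,M_2$, with associated functions $\varphi_i,g_i$ and a common $\eps$, put
$$\kappa_N=\sup_{1\leq a\leq b\leq N}\frac{b\,g_1(b)}{a\,g_2(a)},\qquad\kappa_\infty=\sup_N\kappa_N .$$
If $M_1=M_2=M$, then $\kappa_\infty<\infty$ means that $M(u)/u^2\leq A\,M(t)/t^2$ for some $A$ and all $0<t\leq u\leq1$. This is $2$-concavity of $M$ near $0$, up to equivalence. Let $\Delta_N$ be the set of closed dyadic cubes of side $2^{-N}$ in $[0,1]^n$.

\begin{satz}\label{main}
Let $0<d<n$ and let $M_1,M_2$ be admissible. For $N\geq1$ let $D_N$ be the infimum of all $D$ for which there are random variables $\xi_Q$, $Q\in\Delta_N$, with any joint distribution, such that
$$C^d_{M_1}\Big(\bigcup\A\Big)\leq\Ex\max_{Q\in\A}\abs{\xi_Q}\leq D\,C^d_{M_2}\Big(\bigcup\A\Big)\qquad\text{for }\emptyset\neq\A\subset\Delta_N .$$
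Then $D_N\sim\kappa_N$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] There are a random compact set $\Gamma$ and a constant $A$ such that, for all compact $K\subset[0,1]^n$,
$$A^{-1}C_{M_1}^d(K)\leq\Pv(\Gamma\cap K\neq\emptyset)\leq A\,C^d_{M_2}(K).$$
\item[(ii)] There is a random set for which every null set of $C^d_{M_2}$ is polar and every polar set is a null set of $C_{M_1}^d$.
\item[(iii)] $\kappa_\infty<\infty$.
\end{enumerate}
\end{satz}

For the proof we pass to a tree. Let $X$ be the set of nested sequences of dyadic cubes, one from each $\Delta_k$, and let $\Phi:X\to[0,1]^n$ send a sequence to its intersection. A cube $Q$ corresponds to the open and closed set $\tilde Q$ of sequences passing through it. Integers $0=k_0<k_1<\dots$ turn $X$ into a tree with $\D_j=\{\tilde Q:Q\in\Delta_{k_j}\}$.

By a \emph{gauge} we mean a continuous increasing function $h$ with $h(0)=0$ and $h(1)=1$, such that $h(r)/r^n$ is nonincreasing and tends to $\infty$ as $r\to0$. We write $\mathcal H^h_\infty$ for the Hausdorff content, and $M_\infty(t)=t(2t-1)_+$. This function is admissible, with $1/2\leq g\leq1$.

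\begin{lem}\label{transfer}
In each of the following cases there are $k_j$ and $h_j$ satisfying (\ref{tree}) such that, for all closed $F\subset X$,
\begin{enumerate}
\item[(A)] $\cp_M(F)\sim C^d_M(\Phi F)$ for all admissible $M$, where $0<d<n$ is given;
\item[(B)] $\cp_M(F)\sim C^0_M(\Phi F)$, where $M(t)=t^q$ is given;
\item[(C)] $\cp_{M_\infty}(F)\sim\mathcal H_\infty^h(\Phi F)$, where the gauge $h$ is given.
\end{enumerate}
For $M(t)=t^q$ we have $\En_M(\mu)\sim\En^d_M(\Phi_*\mu)$ in (A) and (B). Also $C^d_{M_\infty}\sim\mathcal H^d_\infty$ for $0<d<n$.
\end{lem}

\begin{proof}
Every measure on $\Phi F$ has the form $\nu=\Phi_*\mu$ with $\mu$ on $F$. Let $Q\in\Delta_k$ and $x\in\tilde Q$. Among the at most $3^n$ cubes of $\Delta_k$ that meet $Q$, let $Q^*$ maximize $\mu(\tilde Q^*)$. A cube occurs as $Q^*$ at most $3^n$ times, and
\begin{equation}\label{balls}
\begin{aligned}
\nu(B(\Phi x,r))&\leq3^n\mu(\tilde Q^*)&&\text{if }r\leq2^{-k},\\
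\nu(B(\Phi x,r))&\geq\mu(\tilde Q)&&\text{if }r>\sqrt n\,2^{-k}.
\end{aligned}
\end{equation}

\underline{Case A:} Take $k_j=\ell j$ and $h_j=2^{-dk_j}$, with $\ell$ so large that (\ref{tree}) holds and $2^\ell\geq2\sqrt n$. Use the first line of (\ref{balls}) with $k=k_j$ for $2^{-k_{j+1}}<r\leq2^{-k_j}$. This gives $\En_M^d(\nu)\leq A\En_M(A\mu)$ with $A=A(n,d)$. Use the second line with $k=k_j$ for $2^{-k_{j-1}-1}<r<2^{-k_{j-1}}$. This bounds the levels $j\geq1$ of $\En_M(\mu)$ by $A\En^d_M(A\nu)$. Considering the heaviest cylinder of level $1$, we see that level $0$ of $\En_M(\mu)$ is at most level $1$ of $\En_M(B_1\mu)$. Now (\ref{scaling}) compares the capacities.

\underline{Case B:} The numbers $e_k=\sum_{Q\in\Delta_k}\mu(\tilde Q)^q$ satisfy $e_{k+1}\leq e_k\lesssim e_{k+1}$. So (\ref{balls}) gives $\En_M^0(\nu)\sim\sum_ke_k$. Take $k_j=\ell^j$ for $j\geq1$ and $h_j=\ell^{-j(p-1)}$, with $\ell$ so large that (\ref{tree}) holds. By monotonicity, $\sum_ke_k\sim\sum_j\ell^je_{k_j}=\En_M(\mu)$.

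\underline{Case C:} Let $h_j=h(2^{-k_j})$, where $k_j$ is the least $k>k_{j-1}$ with
$$h(2^{-k})\leq h_{j-1}/8\qquad\text{and}\qquad 2^{nk}h(2^{-k})\geq8\cdot2^{nk_{j-1}}h_{j-1}.$$
Then (\ref{tree}) holds. One of the two conditions fails at $k=k_j-1$. So either $h(2^{-k})\sim h_{j-1}$ throughout $k_{j-1}\leq k<k_j$, or $h(2^{-k})\sim2^{n(k_j-k)}h_j$ throughout this range. Hence, if $\theta^\mu_j\leq2$ for all $j$, then $\mu(\tilde Q)\lesssim h(2^{-k})$ for all $k$ and $Q\in\Delta_k$, and so $\abs{\mu}\lesssim\mathcal H^h_\infty(\Phi F)$. If $\En_{M_\infty}(\mu)\leq\abs{\mu}$, then $\{\sup_j\theta_j^\mu\leq2\}$ carries at least two thirds of the mass, and we may restrict $\mu$ to this set.

Conversely, Frostman's lemma gives a measure on $F$ of mass $\gtrsim\mathcal H^h_\infty(\Phi F)$ with all $\theta_j^\mu\leq1/2$. Its energy is zero. For $h(r)=r^d$ both arguments also apply to the tree of Case A, which proves the last assertion.
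\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the tree of Case A.

\underline{Upper bound $D_N\lesssim\kappa_N$:} Let $\chi$ belong to $M_2$ and let $\kappa=\kappa_N\geq1$. We claim that
\begin{equation}\label{key}
\chi(\lambda t/\kappa)\leq\lambda^\eps\big(\varphi_1(t)+1/N\big)\qquad(t>0,\ 0<\lambda\leq1).
\end{equation}
For $t>1$ this follows from $\chi(\lambda t)\leq(\lambda t)^\eps\leq\lambda^\eps\varphi_1(t)$. For $t\leq1$ it suffices to take $\lambda=1$. Put $b=\min(N,1/\varphi_1(t))$, so that $t\leq g_1(b)$. Let $t/\kappa\leq u\leq1$ with $\varphi_2(u)>0$, and put $a=1/\varphi_2(u)$. If $a\geq b$, then $t\varphi_2(u)/(\kappa u)\leq1/a\leq1/b$. If $a<b$, then
$$\frac{t\varphi_2(u)}{\kappa u}\leq\frac{g_1(b)}{\kappa\,a\,g_2(a)}\leq\frac1b .$$
This proves (\ref{key}).

Let $F=F^N$ and let $\mu$ be a measure on $F$ with $\En_{M_1}(\mu)\leq\abs{\mu}$. Spread the mass of each cylinder of level $N$ uniformly over it, and call the result $\mu'$. For $j>N$ we have $\theta_j^{\mu'}\leq8^{N-j}\theta_N^\mu$ by (\ref{tree}). Apply (\ref{key}) for $j\leq N$. For $j>N$ apply $\chi(t)\leq t^\eps$ and $(\theta^\mu_N)^\eps\leq1+\varphi_1(\theta^\mu_N)$. We get
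$$\int\sum_j\chi(\lambda\theta_j^{\mu'}/\kappa)\,d\mu'\lesssim\lambda^\eps\abs{\mu}.$$
Theorem \ref{cascade}, applied to $\lambda\mu'/\kappa$ with a small $\lambda=\lambda(\eps)$, yields
\begin{equation}\label{sandwich}
\kappa^{-1}\cp_{M_1}(F)\lesssim\Pv(\Gamma_{M_2}\cap F\neq\emptyset)\lesssim\cp_{M_2}(F).
\end{equation}
This applies to $F=\bigcup_{Q\in\A}\tilde Q$, because $k_N\geq N$. So we may take for $\xi_Q$ a constant multiple of $\kappa\mathbf 1_{\{\Gamma_{M_2}\cap\tilde Q\neq\emptyset\}}$.

\underline{Lower bound $D_N\gtrsim\kappa_N$:} The choice $\A=\Delta_N$ shows $D_N\gtrsim1$, so we may assume $N\geq2\ell$. Replace $a,b$ by $\lceil a/(2\ell)\rceil,\lceil b/(2\ell)\rceil$. By (\ref{doubling}), there are integers $1\leq a\leq b\leq N/\ell$ with $b\,g_1(b)/(a\,g_2(a))\gtrsim\kappa_N$. Apply Theorem \ref{pair} with $\tau_j=1$ for all $j$, $I_1=\{1,\dots,b\}$ and $a_1=a$. Spread the measure from (a) uniformly below level $b$ and multiply it by $g_1(b)$. The result satisfies $\sum_j\varphi_1(\theta_j)\lesssim1$. Thus
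\begin{equation}\label{test}
\cp_{M_1}(\K^b)\gtrsim g_1(b),\qquad\Ex\cp_{M_2}(\LL^b)\lesssim a\,g_2(a)/b .
\end{equation}
Since $k_b\leq N$, we may regard $\K^b$ and $\LL^b$ as subsets of $\Delta_N$. They satisfy (c), because $\K^b$ meets $F$ exactly when $\K$ meets $F^b$, and likewise for $\LL$. Take them independent of the $\xi_Q$. By (\ref{layer}),
$$g_1(b)\lesssim\Ex\max_{Q\in\K^b}\abs{\xi_Q}\leq16\,\Ex\max_{Q\in\LL^b}\abs{\xi_Q}\lesssim D\,\frac{a\,g_2(a)}{b}.$$

\underline{(iii) implies (i):} For $\kappa=\kappa_\infty$, (\ref{key}) holds without the term $1/N$. So no spreading is needed, and (\ref{sandwich}) holds for all closed $F$. Take $\Gamma=\Phi\Gamma_{M_2}$ and $F=\Phi^{-1}K$. Clearly (i) implies (ii).

\underline{(ii) implies (iii):} Suppose $\kappa_\infty=\infty$. Choose integers $1\leq a_i\leq b_i$, with $b_i$ increasing, such that $b_ig_1(b_i)\geq4^ia_ig_2(a_i)$. Let $t_i$ be the largest power of $2$ not exceeding $2^{-i}g_1(b_i)$. Then $t_{i+1}\leq t_i/2$. Let $(\tau_j)$ be the sequence $1,\frac12,\frac14,\dots$ in which each $t_i$ is written $b_i$ times, and take $\K,\LL$ from Theorem \ref{pair}. We have
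$$\sum_j\varphi_1(\tau_j)\leq\sum_{k\geq0}2^{-k\eps}+\sum_{i\geq1}2^{-i\eps}<\infty ,$$
so $\cp_{M_1}(\K)>0$ always. For $N_i=\max I_i$, (b) gives $\Ex\cp_{M_2}(\LL^{N_i})\lesssim2^{-i}$, so $\cp_{M_2}(\LL)=0$ almost surely. For a random set as in (ii), $\Phi\LL$ is almost surely polar and $\Phi\K$ is never polar. This contradicts Observation \ref{fubini}.
\end{proof}

The proof of the equivalence works on every tree satisfying (\ref{tree}). With $M_1=M_2$ it therefore also covers Cases B and C of Lemma \ref{transfer}.

\begin{satz}\label{bessel}
Let $1<p<\infty$ and $0<\alpha p\leq n$. The following are equivalent.
\begin{enumerate}
\item[(i)] A random compact subset of $[0,1]^n$ generates $C_{\alpha,p}$.
\item[(ii)] The null sets of $C_{\alpha,p}$ in $[0,1]^n$ are the polar sets of some random set.
\item[(iii)] $p\geq2$.
\end{enumerate}
If $p<2$ and $\alpha p<n$, the best constant at resolution $2^{-N}$ is $D_N\sim N^{2-p}$.
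\end{satz}

\begin{proof}
For $M_1(t)=M_2(t)=t^q$ we have $g(x)=x^{1-p}$ and $\kappa_N=\max(1,N^{2-p})$. Use (\ref{wolff}), with Case A if $\alpha p<n$ and Case B if $\alpha p=n$.
\end{proof}

In particular, for $q>2$ and $n\geq2q/(q-1)$, no random set has the removable sets of $\Delta u=u^q$ as its polar sets.

\begin{cor}
None of the following classes of compact subsets of $[0,1]^n$ is the class of polar sets of a random set:
\begin{enumerate}
\item[(a)] the sets of $\mathcal H^h$-measure zero, for any gauge $h$;
\item[(b)] the removable sets for bounded analytic functions, $n=2$;
\item[(c)] the removable sets for Lipschitz harmonic functions, $n\geq2$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a) use Case C with $M_1=M_2=M_\infty$, where $\kappa_N\sim N$. In (b) and (c), every set of $\mathcal H^{n-1}$-measure zero is removable (Painlev\'e's theorem, and \cite{MP}), and every removable set is a null set of $C_{2/3,3/2}$ \cite{ENV}. So the random set would satisfy (ii) of Theorem \ref{main} with $d=n-1$, $M_1(t)=t^3$ and $M_2=M_\infty$. But here $\kappa_N\sim\sqrt N$.
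\end{proof}

We return to norms. For $a=(a_Q)_{Q\in\Delta_N}$, the $L^p$ quasi-norm with respect to the capacity is
$$\norm{a}_{\alpha,p}=\Big(\int_0^\infty C_{\alpha,p}\Big(\bigcup_{\abs{a_Q}>t}Q\Big)\,dt^p\Big)^{1/p}.$$

\begin{cor}
Let $\alpha p<n$. The infimum of all $D$ for which there are random variables with $\norm{a}_{\alpha,p}\leq\Ex\max_Q\abs{a_Q\xi_Q}\leq D\norm{a}_{\alpha,p}$ for all $a$ is of order $\max(1,N^{2/p-1})$.
\end{cor}

\begin{proof}
By Theorem \ref{main} and (\ref{layer}), there are weights $w_{\mathcal F}\geq0$, $\mathcal F\subset\Delta_N$, such that $\sum_{\mathcal F\cap\A\neq\emptyset}w_{\mathcal F}$ lies between $C_{\alpha,p}(\bigcup\A)$ and a constant times $\kappa_NC_{\alpha,p}(\bigcup\A)$. Let $\zeta_{\mathcal F}$ be independent $\log-\gamma_{1,p}$ variables and put $\xi_Q=\max_{\mathcal F\ni Q}w_{\mathcal F}^{1/p}\zeta_{\mathcal F}$. By \cite[Theorem 3.1]{PR},
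$$\Ex\max_Q\abs{a_Q\xi_Q}\sim\Big(\sum_{\mathcal F}w_{\mathcal F}\max_{Q\in\mathcal F}\abs{a_Q}^p\Big)^{1/p}.$$
Integrating over the level sets of $a$ gives $D\lesssim\kappa_N^{1/p}$. For the converse, test with the indicators of the sets in (\ref{test}), taken with $a_1=1$ and $b\sim N$. By (c) and Jensen's inequality, $b^{(1-p)/p}\lesssim Db^{-1/p}$.
\end{proof}

\section{Generation of capacities on product spaces}

If $\Gamma$ and $\Gamma'$ are independent and generate $C_{\alpha,p}$, the obvious candidate for generating $C^\otimes_{\alpha,p}$ is $\Gamma\times\Gamma'$. For $p>2$ this candidate fails, and so does every other one.

\begin{satz}\label{product}
Let $1<p<\infty$ and $0<\alpha p\leq n$. The following are equivalent.
\begin{enumerate}
\item[(i)] A random compact subset of $[0,1]^{2n}$ generates $C^\otimes_{\alpha,p}$.
\item[(ii)] The null sets of $C^\otimes_{\alpha,p}$ in $[0,1]^{2n}$ are the polar sets of some random set.
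\item[(iii)] $p=2$.
\end{enumerate}
\end{satz}

Put $s=q-1=1/(p-1)$. For independent positive $s$-stable variables, $s<1$, the sums $\sum_{i\leq m}\xi_i$ and $\sum_{i\leq m}\eta_i$ have order $m^{1/s}$, while $\sum_{i\leq m}\xi_i\eta_i$ is larger by a power of $\log m$. Logarithms of this kind are familiar from stable quadratic forms \cite{CRW}. We need to know that no dependence between the variables removes this excess. The reduction to conditionally independent variables is the usual subsequence argument, see \cite{Al}.

\begin{lem}\label{products}
Let $0<s<1$ and $D\geq1$. If $N$ is large enough, there are no nonnegative random variables $\xi_j,\eta_j$, $1\leq j<N$, such that for all $m$, all $j_1<\dots<j_m$, all $k_1<\dots<k_m$ and all $\lambda>0$
\begin{gather}
\Pv\Big(\sum_i\xi_{j_i}<\lambda m^{1/s}\Big)\leq D\lambda,\qquad\Pv\Big(\sum_i\eta_{k_i}<\lambda m^{1/s}\Big)\leq D\lambda,\label{rows}\\
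\Pv\Big(\sum_i\xi_{j_i}\eta_{k_i}\leq Dm^{1/s}\Big)\geq1/D .\label{diag}
\end{gather}
\end{lem}

\begin{proof}
Suppose they exist for arbitrarily large $N$. We allow values in $[0,\infty]$, with $0\cdot\infty=0$. The events in (\ref{rows}) are given by open sets and the event in (\ref{diag}) by a closed set. So the inequalities pass to weak limits, and we obtain infinite sequences with these properties.

After passing to subsequences, there are random probability measures $\rho_1,\rho_2$ on $[0,\infty]$ such that $f(\xi_j)\to\int f\,d\rho_1$ and $f(\eta_j)\to\int f\,d\rho_2$ weakly in $L^2$, for every continuous $f$. Let $k_m,j_m,\dots,k_1,j_1$ tend to infinity, in this order. Testing on products of continuous functions, we see that the law of $(\xi_{j_i},\eta_{k_i})_{i\leq m}$ tends to $\Ex(\rho_1\otimes\rho_2)^{\otimes m}$. Hence we may assume that, given $\rho_1$ and $\rho_2$, all the variables are independent with these laws. Put
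$$A_i(t)=\int\min(1,tx)\,d\rho_i(x),\qquad A(t)=\iint\min(1,txy)\,d\rho_1(x)\,d\rho_2(y).$$

Let $\lambda=1/(32D^2)$ and $\beta=\lambda^s/4$. For $0<t\leq1$ take $m=\lceil(\lambda t)^{-s}\rceil$. If $A_1(t)<\beta t^s$, then $mA_1(t)\leq1/2$. By Markov's inequality, $\sum_{i\leq m}\xi_i<1/t\leq\lambda m^{1/s}$ then has conditional probability at least $1/2$. The same holds for $A_2$, so (\ref{rows}) gives
\begin{equation}\label{good}
\Pv(A_i(t)<\beta t^s)\leq2D\lambda=\frac1{16D}\qquad(0<t\leq1).
\end{equation}
Next let $m$ be arbitrary and $t=1/(Dm^{1/s})$. The conditional probability of the event in (\ref{diag}) is at most $e\,(\iint e^{-txy}d\rho_1d\rho_2)^m\leq\exp(1-mA(t)/2)$. So there is $\Theta=\Theta(D,s)$ with
$$\Pv(A(t)\leq\Theta t^s)\geq\frac1{2D}.$$

Choose $R>1$ with $(\Theta/\beta)(R^{-s}+R^{s-1})\leq\beta/2$, an integer $L>4+8\Theta/\beta^2$, and $m$ so large that $t\leq R^{-L}$. Call $u\in\{R^{-1},\dots,R^{-L}\}$ good if $A_1(t/u)\geq\beta(t/u)^s$ and $A_2(u)\geq\beta u^s$. By (\ref{good}), the probability that fewer than $L/2$ values are good is at most $1/(4D)$. So we can fix $\rho_1,\rho_2$ with $A(t)\leq\Theta t^s$ and at least $L/2$ good values.

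Since $\min(1,txy)\geq\min(1,tx/u)\min(1,uy)$, every good $u$ satisfies $A_2(u)\leq(\Theta/\beta)u^s$. Let $u'<u<u''$ be consecutive good values, and let $I_u=(1/u'',1/u')$. Then
$$\int_{I_u}\min(1,uy)\,d\rho_2(y)\geq A_2(u)-A_2(u')-\frac u{u''}A_2(u'')\geq\frac\beta2u^s .$$
Hence the range $y\in I_u$ contributes at least $\beta^2t^s/2$ to $A(t)$. No point lies in more than two of the intervals $I_u$. Therefore $A(t)\geq(L/2-2)\beta^2t^s/4>\Theta t^s$, a contradiction.
\end{proof}

Let $X$ be a tree satisfying (\ref{tree}), and write $\cp=\cp_M$ for $M(t)=t^q$. For $\gamma=(j,k)$ let $\D_\gamma$ consist of the rectangles $Q\times Q'$ with $Q\in\D_j$ and $Q'\in\D_k$. For measures on $X\times X$ put
$$\En^\otimes(\mu)=\sum_{j,k\geq0}(h_jh_k)^{-s}\sum_{R\in\D_{(j,k)}}\mu(R)^{q},$$
and define $\cp^\otimes$ from this energy as before. Equivalently, $\cp^\otimes(F)^{1/p}$ is the supremum of $\abs{\mu}/\En^\otimes(\mu)^{1/q}$ over the measures on $F$. The energy is superadditive, so H\"older's inequality shows that $\cp^\otimes$ is subadditive. The terms with $k=0$ show that $\cp^\otimes(F\times X)\leq\cp(F)$.

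Let $v_j=1/\#\D_j$, $H_j=v_j/h_j$ and $H_{(j,k)}=H_jH_k$. By (\ref{tree}),
\begin{equation}\label{dual}
H_j\leq H_{j-1}/8,\qquad v_{\max(j,j')}\leq8^{-\abs{j-j'}}h_jH_{j'} .
\end{equation}
A \emph{chain percolation} is given by a finite or infinite sequence $(0,0)=\gamma_0\leq\gamma_1\leq\dots$, ordered coordinatewise, and numbers $1=P_{-1}\geq P_0\geq P_1\geq\dots>0$. At step $t$, each rectangle of $\D_{\gamma_t}$ is retained independently with probability $P_t/P_{t-1}$. The resulting random set consists of the points that are retained at every step.

\begin{lem}\label{chain}
Let $s<1$. If an infinite chain percolation $\K$ satisfies $\sum_t(H_{\gamma_t}/P_t)^s<\infty$, then $\cp^\otimes(\K)>0$ with positive probability.
\end{lem}

\begin{proof}
Write $\gamma_t=(j_t,k_t)$. Let $\nu_T$ be $1/P_T$ times the uniform probability on $X\times X$, restricted to the points retained up to step $T$. Two points whose last common rectangle up to step $T$ occurs at step $t$ are both retained with probability $P_T^2/P_t$. By (\ref{dual}),
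\begin{align*}
\Ex\sum_{R\in\D_{(j,k)}}\nu_T(R)^2&\leq\sum_t\frac{v_{\max(j,j_t)}v_{\max(k,k_t)}}{P_t}\\
&\leq h_jh_k\sum_t\frac{H_{\gamma_t}}{P_t}\,8^{-\abs{j-j_t}-\abs{k-k_t}} .
\end{align*}
So the martingales $\nu_T(R)$ converge almost surely and in $L^2$. Their limits define a measure $\nu$ on $\K$ with $\Ex\abs{\nu}=1$ which satisfies the same bound. H\"older's inequality gives $\Ex\sum_R\nu(R)^{1+s}\leq(\Ex\sum_R\nu(R)^2)^s$. Since $s<1$, summation over $j,k$ yields $\Ex\,\En^\otimes(\nu)\lesssim\sum_t(H_{\gamma_t}/P_t)^s<\infty$.
\end{proof}

We build an infinite chain from finite blocks. A \emph{block of depth $N$} is the chain percolation given by
$$\gamma_0=(0,0),\qquad\gamma_i=(j_i,k_i)\quad(1\leq i\leq m),\qquad\gamma_{m+1}=(N,N),$$
where $m\geq1$, $0<j_1<\dots<j_m<N$ and $0<k_1<\dots<k_m<N$, and by
$$\frac1{P_t}=\sum_{i\leq t}\frac{w_i}{H_{\gamma_i}},\qquad w_0=1,\quad w_1=\dots=w_m=m^{-1/s},\quad w_{m+1}=\frac18 .$$
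By (\ref{dual}) we have $H_{\gamma_t}/P_t\leq\sum_{i\leq t}64^{i-t}w_i$. For $s<1$ it follows that
\begin{equation}\label{block}
\sum_t(H_{\gamma_t}/P_t)^s\lesssim1,\qquad H_{\gamma_{m+1}}/P_{m+1}\leq1/4 .
\end{equation}
Let $\pi_{\mathcal B}(F)$ be the probability that the block $\mathcal B$ hits $F$. Let $\mathcal S_N$ be the family of all unions of rectangles from $\D_{(N,N)}$.

\begin{lem}\label{dominate}
Let $s<1$ and $0<\delta<1$. There are $N$, a probability distribution on the blocks $\mathcal B$ of depth $N$, and numbers $y_L\geq0$, $L\in\mathcal S_N$, such that
$$\sum_Ly_L\cp^\otimes(L)\leq\delta,\qquad\Ex_{\mathcal B}\,\pi_{\mathcal B}(F)\leq\sum_{L\cap F\neq\emptyset}y_L\quad\text{for all }F\in\mathcal S_N .$$
\end{lem}

\begin{proof}
Suppose this fails for some $N\geq2$. By linear programming duality there is a measure $\Lambda$ on $\mathcal S_N\setminus\{\emptyset\}$ such that, for all $L\in\mathcal S_N$ and all blocks $\mathcal B$,
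\begin{equation}\label{LP}
\Lambda\{F:F\cap L\neq\emptyset\}\leq\cp^\otimes(L),\qquad\int\pi_{\mathcal B}\,d\Lambda\geq\delta .
\end{equation}
In particular $\abs{\Lambda}\leq1$. We construct random variables as in Lemma \ref{products}, with $D$ depending only on $\delta$ and $s$. This bounds $N$ and so proves the lemma.

Let $F_1,F_2\subset X$ be the projections of $F$. Let $\sigma_i$ be the measure on $F_i$ that spreads mass $H_N$ uniformly over each of its cylinders of level $N$. Put $\sigma=\sigma_1\otimes\sigma_2$ and
$$\xi_j(F,x)=\frac{\sigma_1(Q_j(x))}{H_j},\qquad\eta_k(F,y)=\frac{\sigma_2(Q_k(y))}{H_k}.$$
Since $\cp^\otimes(Q\times X)\leq h_N$ for $Q\in\D_N$, (\ref{LP}) gives $\int\abs{\sigma_i}\,d\Lambda\leq1$. So the complement of $\mathcal G=\{F:\abs{\sigma_1},\abs{\sigma_2}\leq8/\delta\}$ has measure at most $\delta/4$. On the triples $(F,x,y)$ consider the measure
$$\Lambda'=\mathbf 1_{\mathcal G}(F)\,\Lambda(dF)\,\sigma(dx,dy),\qquad\abs{\Lambda'}\leq64/\delta^2 .$$

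\underline{Products:} Fix a block $\mathcal B$. By (\ref{LP}), the sets $F\in\mathcal G$ with $\pi=\pi_{\mathcal B}(F)\geq\delta/2$ have $\Lambda$-measure at least $\delta/4$. Fix such an $F$. Lyons' theorem \cite{Ly,BPP} bounds $\pi$ by twice the capacity of $F$ for the kernel $1/P_t$, where $t$ is the step of the last common rectangle. That is, there is a measure $\mu$ on $F$ with
$$\abs{\mu}=\pi,\qquad\int V\,d\mu\leq2\pi,\qquad V(x,y)=\sum_{t=0}^{m+1}w_t\frac{\mu(R_t)}{H_{\gamma_t}},$$
where $R_t\in\D_{\gamma_t}$ contains $(x,y)$. The set $\{V>4\}$ has $\mu$-measure at most $\pi/2$. Let $c=\delta^3/512$. Among the rectangles $R$ of the chain with $\mu(R)<c\,\sigma(R)$, the maximal ones are disjoint. So their union has $\mu$-measure at most $c\abs{\sigma}\leq\pi/4$.

Removing these two sets from $F$ leaves a set $E\in\mathcal S_N$ with $\mu(E)\geq\delta/8$. The last term of $V$ shows that $\mu(E)\leq32\sigma(E)$. The middle terms show that on $E$
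$$m^{-1/s}\sum_{i=1}^m\xi_{j_i}\eta_{k_i}=\sum_{i=1}^mw_i\frac{\sigma(R_i)}{H_{\gamma_i}}\leq\frac4c .$$
Thus $\sum_i\xi_{j_i}\eta_{k_i}\leq(4/c)m^{1/s}$ on a set of $\Lambda'$-measure at least $\delta^2/1024$. In particular $\abs{\Lambda'}\geq\delta^2/1024$.

\underline{Sums:} Fix $0<j_1<\dots<j_m<N$ and $\lambda>0$, and put $w=1/(\lambda m^{1/s})$. Run a percolation on $X$ along the levels $j_1,\dots,j_m$, with survival probabilities $P'_t$ given by $1/P'_t=1+w\sum_{i\leq t}1/H_{j_i}$. Let $U$ be the resulting set. Then $\Ex\Sigma_{j_i}(U)\leq1/w$, so Observation \ref{NW} gives $\Ex\cp(U)\lesssim\lambda$.

For a given $F$, let $\sigma'$ be the restriction of $\sigma_1$ to $\{\sum_i\xi_{j_i}<1/w\}$, and let $z=\abs{\sigma'}$. The variable $\sigma'(U)/P'_m$ has mean $z$, and its second moment is at most $z^2+w\int\sum_i\xi_{j_i}\,d\sigma'\leq z^2+z$. So $U\times X$ hits $F$ with probability at least $z/(1+z)$. By (\ref{LP}), $\int z/(1+z)\,d\Lambda\lesssim\lambda$. Hence
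$$\Lambda'\Big(\sum_i\xi_{j_i}<\lambda m^{1/s}\Big)=\int_{\mathcal G}z\abs{\sigma_2}\,d\Lambda\lesssim\lambda/\delta^2 .$$
The same holds for the $\eta_k$. So (\ref{rows}) and (\ref{diag}) hold under $\Lambda'/\abs{\Lambda'}$, with $D=D(\delta,s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{product}]
Take the tree of Case A or B of Lemma \ref{transfer}. Together with (\ref{wolff}), that lemma gives
$$\norm{G_\alpha*\Phi_*\mu}_q^q\sim\sum_jh_j^{-s}\sum_{Q\in\D_j}\mu(Q)^q$$
for measures on $X$. Now let $\mu$ be a measure on $X\times X$. For fixed $y\in\R^n$ apply this estimate to the measure $E\mapsto\int_{E\times X}G_\alpha(y-\Phi x_2)\,d\mu(x_1,x_2)$. Then integrate in $y$ and apply it to each measure $\mu(Q\times\cdot)$. We obtain
$$\norm{(G_\alpha\otimes G_\alpha)*(\Phi\times\Phi)_*\mu}_q^q\sim\En^\otimes(\mu).$$
Hence $C^\otimes_{\alpha,p}((\Phi\times\Phi)F)\sim\cp^\otimes(F)$ for closed $F\subset X\times X$. Since (i) implies (ii), it remains to prove (i) for $p=2$ and to refute (ii) for $p\neq2$.

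\underline{Case 1:} Let $p=2$. This case is essentially known \cite{FS}, and we include a short proof. Let $M(t)=t^2$, and let $\Gamma,\Gamma'$ be independent copies of $\Phi\Gamma_M$. Theorem \ref{cascade} and (\ref{mazya}) give $\Ex\sup_\Gamma(G_\alpha*f)^2\lesssim\norm{f}_2^2$. For $f\geq0$ on $\R^{2n}$ put $f^*(x)=\sup_{\Gamma'}G_\alpha*f(x,\cdot)$. Then
$$\Ex\s_{\Gamma\times\Gamma'}\big((G_\alpha\otimes G_\alpha)*f\big)^2\leq\Ex\sup_\Gamma(G_\alpha*f^*)^2\lesssim\Ex\norm{f^*}_2^2\lesssim\norm{f}_2^2 .$$
So the hitting probability of $\Gamma\times\Gamma'$ is $\lesssim C^\otimes_{\alpha,2}$.

For the converse, recall that $\xi=1$. Thus $\Ex Y_Q=1$ and $\Ex Y_QY_R=1+\sum_{j\leq k(Q,R)}1/h_j$ for $Q,R\in\D_N$. If $\mu$ is a measure on a closed set $F$, then $W_N=\sum_{Q,R\in\D_N}\mu(Q\times R)Y_QY'_R$ has mean $\abs{\mu}$ and second moment at most $4\En^\otimes(\mu)$. By the second moment method and compactness, $\Gamma_M\times\Gamma'_M$ hits $F$ with probability at least $\cp^\otimes(F)/4$.

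\underline{Case 2:} Let $p<2$. Take $\K,\LL$ from the last part of the proof of Theorem \ref{main}, with $M_1(t)=M_2(t)=t^q$. The set $\K\times X$ carries a product measure of finite energy, and $\cp^\otimes(\LL\times X)=0$ almost surely. These two sets satisfy (c), as one sees by projecting $F$. Observation \ref{fubini}, applied to their images under $\Phi\times\Phi$, refutes (ii).

\underline{Case 3:} Let $p>2$, so that $s<1$. We construct levels $0=N_0<N_1<\dots$ and independent random sets $\K_i,\LL_i$. Let $N_{i-1}$ be given, and call the rectangles $S\in\D_{(N_{i-1},N_{i-1})}$ cells. Each cell is the square of a tree satisfying (\ref{tree}), with the weights $h_{N_{i-1}+j}/h_{N_{i-1}}$. For a measure on a cell, the energy computed in this tree is at most $\En^\otimes$. So the capacity computed in the cell is at least $\cp^\otimes$. Apply Lemma \ref{dominate} to this tree, with $\delta$ equal to $2^{-i}$ divided by the number of cells, and put $N_i=N_{i-1}+N$.

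To form $\K_i$, choose one block $\mathcal B$ from the distribution in the lemma. Independently in each cell, put the empty set with probability $1/2$ and a realization of $\mathcal B$ otherwise. To form $\LL_i$, take a union in which each $L\in\mathcal S_N$ in each cell is included independently with probability $1-e^{-y_L}$. By subadditivity, $\Ex\cp^\otimes(\LL_i)\leq2^{-i}$.

For a closed set $F$, let $F_S$ be the union of the rectangles of $\D_{(N_i,N_i)}$ that meet $F\cap S$. Since $1-u/2\geq e^{-u}$ on $[0,1]$, Jensen's inequality and Lemma \ref{dominate} give
\begin{align*}
\Pv(\K_i\cap F=\emptyset)&=\Ex_{\mathcal B}\prod_S\big(1-\pi_{\mathcal B}(F_S)/2\big)\\
&\geq\exp\Big(-\sum_S\Ex_{\mathcal B}\,\pi_{\mathcal B}(F_S)\Big)\geq\Pv(\LL_i\cap F=\emptyset).
\end{align*}
Let $\K=\bigcap_i\K_i$ and $\LL=\bigcap_i\LL_i$. In a finite intersection we can replace the $\K_i$ by the $\LL_i$ one at a time, conditioning on the other sets. By compactness, $\Pv(\K\cap F\neq\emptyset)\leq\Pv(\LL\cap F\neq\emptyset)$ for all closed $F$. Moreover $\cp^\otimes(\LL)=0$ almost surely.

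Given the chosen blocks, $\K$ is an infinite chain percolation. Within the $i$-th block, its ratio $H_{\gamma_t}/P_t$ is the product of three factors: the ratio at the end of the preceding block, the factor $2$ from emptying cells, and the corresponding ratio of the block itself. By (\ref{block}), the ratio at the end of the $i$-th block is at most $2^{-i}$, and $\sum_t(H_{\gamma_t}/P_t)^s\lesssim\sum_i2^{-is}<\infty$. By Lemma \ref{chain}, $\cp^\otimes(\K)>0$ with positive probability. As in Case 2, Observation \ref{fubini} refutes (ii).
\end{proof}

\end{document}
```

Erratum: in the display in Case 1 of the proof of Theorem 4.1, `\Ex\s_{\Gamma\times\Gamma'}` should read `\Ex\sup_{\Gamma\times\Gamma'}`.
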